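# Calibrated credible sets for spiked eigenvectors when $p\gg n$: the shrinkage inverse-Wishart prior and the threshold $p=n^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dimension $p$ is much larger than the sample size $n$, a sample eigenvector can stay far from its population counterpart, and a posterior should report that distance correctly. For priors of shrinkage inverse-Wishart (SIW) type, the existing eigenvector theory in this regime gives convergence rates but not coverage.

We study Gaussian data with $n\to\infty$ and $p/n\to\infty$. There is a fixed number of separated spikes of a common order $\lambda_*$, with $\log(p\lambda_*)=o(n)$, and the other eigenvalues are arbitrary within fixed positive bounds. For $\lambda_*\gg\sqrt{p/n}$, we find the asymptotic conditional law of the angle between each sample and population eigenvector.

We then prove Bernstein–von Mises theorems for this angle. Every proper SIW prior with fixed hyperparameters and scalar scale matrix reproduces the law when $p=o(n^2)$ and $\lambda_*\gg(p/n)\sqrt{\log n}$, so its credible balls have asymptotically exact coverage. The condition $p=o(n^2)$ cannot be weakened: without it, the balls overcover for some one-spike covariance.

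Finally, we remove this barrier with a hierarchical prior that uses the number of spikes and the bounds on the other eigenvalues. One version is calibrated for all $\lambda_*\gg\sqrt{p/n}$, including spikes whose sample eigenvectors are inconsistent.

## 1 Introduction

Let $X_1,\ldots,X_n$ be a random sample from $N(0,\Sigma_0)$ in $\mathbb R^p$, where $\Sigma_0$ has $k$ large eigenvalues $\lambda_{0,1}>\cdots>\lambda_{0,k}$ with eigenvectors $\xi_{0,1},\ldots,\xi_{0,k}$. In high dimensions the sample eigenvectors $\hat\xi_j$ need not be consistent (Paul, 2007; Johnstone and Lu, 2009). A spike separates from the other sample eigenvalues at the scale $\sqrt{p/n}$ (Baik et al., 2005). The angle between $\hat\xi_j$ and $\xi_{0,j}$, however, vanishes only when $\lambda_{0,j}\gg p/n$ (Wang and Fan, 2017).

In the frequentist literature, Koltchinskii and Lounici (2017) and Naumov et al. (2019) constructed confidence sets for spectral projectors when the effective rank is small compared with $n$. Bao et al. (2022) obtained limit laws when $p$ is proportional to $n$. For $p/n\to\infty$, Wang and Fan (2017) found the limit of the angle. It can be estimated from the sample eigenvalues by formulas of the type introduced by Mestre (2008); see Seong et al. (2026).

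In the Bayesian literature, Gao and Zhou (2016) and Silin and Spokoiny (2018) proved Bernstein–von Mises theorems for covariance functionals and spectral projectors when $p$ is small relative to $n$. Berger et al. (2020), building on Yang and Berger (1994), proposed the SIW prior, which does not push the eigenvalues apart. Yekutieli et al. (2026) placed a hierarchical prior on the eigenvalue distribution and compared it numerically with an oracle prior that knows the eigenvalues.

The closest work is Kim et al. (2025), who introduced a generalized SIW (gSIW) prior and derived posterior convergence rates for the eigenstructure when $p/n\to\infty$. Their theorems use shape parameters of larger order than $n^{3/2}p$, and so do not cover the SIW prior itself. By their Lemmas 3.1 and 3.2, this tuning concentrates the posterior within $o(1)$ of the sample eigenvectors. When $\lambda_{0,j}\asymp p/n$, the true eigenvector stays at a positive angle, so credible balls around $\hat\xi_j$ miss it with probability tending to one.

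In this paper, we ask which posteriors measure the eigenvector error correctly when $p/n\to\infty$. We treat separated, comparable spikes above a bounded bulk (conditions A1–A4 below), and obtain three results.

1. We derive the conditional sampling law of the angle for all spikes of larger order than $\sqrt{p/n}$.
2. For spikes of larger order than $(p/n)\sqrt{\log n}$, the untuned SIW posterior reproduces this law for all such covariances if and only if $p=o(n^2)$.
3. Given $k$ and bounds on the bulk, a hierarchical prior reproduces the law in the whole range of the first result.

We know of no earlier theorem giving exact asymptotic coverage of eigenvector credible balls when $p/n\to\infty$.

Like Kim et al. (2025), we evaluate posterior expectations directly. Our tool is integration by parts on the orthogonal group. Related identities for angular integrals appear in Bergère and Eynard (2009), and we turn ours into a limit theorem by the method of Tikhomirov (1980). We also use the prior mass argument of Ghosal et al. (2000), with a likelihood bound in the spirit of Polyanskiy and Wu (2016).

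Section 2 describes the priors, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Shrinkage inverse-Wishart priors and their posteriors

### 2.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. The relation $x\lesssim y$ means $x\le Cy$, where constants $C,c>0$ do not depend on $n$.

Let $X$ be the $n\times p$ data matrix. The Gram matrix $K=XX^T$ has eigenvalues $l_1>\cdots>l_n$ and unit eigenvectors $q_i$, and $\hat\xi_i=X^Tq_i/\sqrt{l_i}$. Put
$$\lambda_*=\lambda_{0,k},\qquad D=n\lambda_*,\qquad \Delta=\sqrt{np},\qquad s=D/\Delta .$$
Thus $s$ is the spike size in units of $\sqrt{p/n}$, and $p/\lambda_*=\Delta/s$.

### 2.2 The priors

Write $\Sigma=U\Lambda U^T$ with $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$, and let $\theta_m=1/\lambda_m$. All priors considered are proper and make $U$ Haar distributed and independent of $\Lambda$. Fix $a>1$ and $h>0$.

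**The SIW prior** has density proportional to
$$\frac{\mathrm{etr}(-h\Sigma^{-1}/2)}{|\Sigma|^{a}\prod_{i<j}|\lambda_i-\lambda_j|}.$$
Equivalently, $\lambda_m\overset{iid}\sim\mathrm{InvGam}(a-1,h/2)$. It does not involve $k$.

**The hierarchical prior** keeps this law for $\lambda_1,\ldots,\lambda_k$. Given bounds $0<c_0\le C_0$ for the non-spiked eigenvalues, it sets
$$\theta_m=t_m+\mu\quad(m>k),\qquad \pi(\mu)\propto\exp(-\mu-\mu^{-4})\quad(\mu>0).$$
Here $t\in\mathcal T^{p-k}$ with $\mathcal T=[1/(2C_0),1/c_0]$, and the spikes, $t$ and $\mu$ are independent.

For $1\le\ell\le\log n$, call this prior *$\ell$-rich* if, for every $t^\circ\in\mathcal T^{p-k}$,
$$\pi\Big(\sum_m(t_{(m)}-t^\circ_{(m)})^2\le Cp\ell^2/n^2\Big)\ge e^{-Cn\ell},$$
where parentheses denote order statistics. The Appendix verifies two examples.

- *Dirichlet version* ($\ell=\sqrt{\log n}$). Draw the $t_m$ independently from $\lceil n/\sqrt{\log n}\rceil$ equally spaced points spanning $\mathcal T$, with $\mathrm{Dirichlet}(1,\ldots,1)$ weights.
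- *Net version* ($\ell=1$). Draw $t$ uniformly from a minimal $(\sqrt p/n)$-net of the nondecreasing vectors in $\mathcal T^{p-k}$.

**The oracle prior** fixes $\Lambda$ at the true eigenvalues.

### 2.3 The posterior

Let $Y=XU$ have columns $y_m$. Let $\mathbf Q$ be the joint law of $(\Lambda,Y)$ when $\Sigma$ is drawn from the prior and $X$ from the model. Under $\mathbf Q$ and given $\Lambda$,
$$y_m\overset{ind}\sim N(0,\lambda_mI_n),\qquad K=\sum_my_my_m^T.$$
Since $K^{-1/2}X$ is independent of $(\Lambda,Y)$, the posterior law of $(\Lambda,Y)$ is $\mathbf Q(\cdot\mid K)$. In particular, the oracle posterior of $Y$ is exactly the sampling law of $X(\xi_{0,1},\ldots,\xi_{0,p})$ given $K$.

Let $\mathbf P$ be the law of $(\Lambda,Y)$ when $X$ is drawn under $\Sigma_0$ and $\Sigma$ from the posterior. The symbols $O_P$ and $o_P$ refer to $\mathbf P$. If $p_0$ and $p_\pi$ are the true and prior predictive densities of $K$, then
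$$d\mathbf P/d\mathbf Q=p_0(K)/p_\pi(K).\tag{1}$$

Put $r=n/2+a-1$ and $c_m=h+|y_m|^2$. Given $X$ and $U$, the eigenvalues with an inverse-gamma prior are independent, with
$$\lambda_m\overset d=c_m/\chi^2_{2r}.\tag{2}$$
Integrating out such an eigenvalue leaves the factor $c_m^{-r}$.

## 3 Main Results

The covariance $\Sigma_0$ may change with $n$, subject to the following conditions.

- **A1.** $k$ is fixed, $n\to\infty$, $p/n\to\infty$ and $\log(p\lambda_{0,1})=o(n)$.
- **A2.** $c_0\le\lambda_{0,m}\le C_0$ for $m>k$.
- **A3.** $\lambda_{0,1}/\lambda_{0,k}$ is bounded, and $\lambda_{0,j+1}\le(1-\delta_0)\lambda_{0,j}$ for $j<k$, with $\delta_0\in(0,1)$ fixed.
- **A4.** $s\to\infty$, that is, $\lambda_*\gg\sqrt{p/n}$.

Condition A4 is weaker than the requirement $\lambda_*\gtrsim p/n$ of Wang and Fan (2017) and Kim et al. (2025). The non-spiked eigenvalues need not be equal or have a limiting distribution.

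For $j\le k$ and a unit vector $u$, define
$$\hat\rho_j=\frac{\sum_{i>k}(l_j-l_i)^{-1}}{l_j\sum_{i>k}(l_j-l_i)^{-2}},\qquad E_j(u)=l_j\{\hat\rho_j-(u^T\hat\xi_j)^2\}.$$
The statistic $\hat\rho_j$ is the known estimator of the squared cosine mentioned in the Introduction. Also set
$$\bar l=\frac1{n-k}\sum_{i>k}l_i,\qquad \hat\sigma^2=\frac1{n^2}\sum_{i>k}(l_i-\bar l)^2,\qquad \sigma_0^2=\sum_{m>k}\lambda_{0,m}^2 .$$
With $V_0,\ldots,V_k$ independent standard normal variables, let $F_j$ be the distribution function of
$$\sqrt2\,\sigma_0V_0+\sum_{i\le k,\ i\ne j}\frac{\lambda_{0,i}\lambda_{0,j}^2}{(\lambda_{0,i}-\lambda_{0,j})^2}V_i^2 .\tag{3}$$

Let $\xi_{(j)}$ be the eigenvector for the $j$-th largest eigenvalue of $\Sigma$. We call a prior **calibrated** if, for every $j\le k$,
$$\sup_x\big|\pi\big(E_j(\xi_{(j)})\le x\mid X\big)-F_j(x)\big|\to0\quad\text{in probability}.$$

The proofs begin with an exact identity that holds for every prior.

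**Lemma 3.1.** *Condition on $X$ and $\Lambda$. Fix a column $j$, a set $\mathcal S$ of columns with $\lambda_m<\lambda_j$, and weights $w_m$. Put*
$$\beta_m=(\theta_m-\theta_j)^{-1},\qquad G[w]=\sum_{m\in\mathcal S}w_my_my_m^T .$$
*Let $F$ be a smooth $\mathbb R^n$-valued function of the columns outside $\mathcal S$, with Jacobian $\partial_jF$ in $y_j$. Let $\mathcal L$ be differentiation along the vector field*
$$\mathcal Ly_j=G[w\beta]F,\qquad \mathcal Ly_m=-w_m\beta_m(y_m^TF)\,y_j\quad(m\in\mathcal S),$$
*which fixes the other columns. Then, for every smooth $f(Y)$,*
$$\mathbb E[fW]=-\mathbb E[\mathcal Lf],\qquad W=y_j^TG[w]F-\Big(\sum_{m\in\mathcal S}w_m\beta_m\Big)y_j^TF+\mathrm{tr}\big(G[w\beta]\,\partial_jF\big).$$
*The same holds conditionally on the fixed columns.*

Now relabel the columns so that $\lambda_1\ge\cdots\ge\lambda_p$. Write
$$Z=(y_1,\ldots,y_k),\qquad M=Z^TZ,\qquad G=K-ZZ^T,\qquad \bar b=\lambda_{k+1},$$
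$$\tau=\sum_{m>k}\lambda_m,\qquad\sigma^2=\sum_{m>k}\lambda_m^2,\qquad N=\sum_{m>k}\lambda_m|y_m|^2,\qquad H=G-\tau I_n .$$

Lemma 3.1 yields a limit law for the angle whose centre and variance depend on the posterior draw. By (1), trace identities that hold with exponentially high $\mathbf Q$-probability also hold under the posterior. They allow us to replace the centre and variance by functions of the data. This gives the following criterion.

**Lemma 3.2.** *Assume A1–A4. A prior is calibrated, and $\sigma^2=\hat\sigma^2+o_P(p)$, if the following hold.*

- **C1.** *$\log\{p_0(K)/p_\pi(K)\}\le O_P(\kappa)$ for some $\kappa\ge n$ with $\kappa=o(n^2\wedge ns^2)$.*
- **C2.** *For $j\le k$, $\lambda_j/\lambda_{0,j}=1+o_P(1)$ and $M_{jj}=\lambda_j\{n+O_P(\sqrt n)\}$. For $i\neq j$, $M_{ij}=o_P(D)$.*
- **C3.** *$\|H\|=o_P(D)$, $\mathrm{tr}H=o_P(n\sqrt p)$, $\sigma^2=O_P(p)$, $N=O_P(np)$ and $\bar b=o_P(\lambda_*)$.*
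- **C4.** *$\bar b=O_P(\sqrt{p/n})$ and $\bar b=o_P(s\wedge\sqrt n)$.*

Applied to the oracle prior, the criterion gives the sampling law.

**Theorem 3.3.** *Under A1–A4, $\hat\sigma^2/\sigma_0^2\to1$ and, for $j\le k$,*
$$\sup_x\big|P_{\Sigma_0}\big(E_j(\xi_{0,j})\le x\mid K\big)-F_j(x)\big|\to0,$$
*both in probability.*

For $k=1$, the sample eigenvalues therefore determine the squared cosine to within $O_P(p^{-1/2})$, a smaller order than $n^{-1/2}$. The next two theorems show when the SIW posterior attains this accuracy.

**Theorem 3.4.** *Assume A1–A3, $p=o(n^2)$ and $\lambda_*\gg(p/n)\sqrt{\log n}$. Then the SIW prior is calibrated for every fixed $a>1$ and $h>0$.*

For $0<\alpha<1$, let $\varrho_j$ be the posterior $(1-\alpha)$-quantile of $1-(\xi_{(j)}^T\hat\xi_j)^2$. The credible ball is
$$\mathcal C_j=\{u:|u|=1,\ 1-(u^T\hat\xi_j)^2\le\varrho_j\}.$$

**Theorem 3.5.** *For each SIW prior there is $b_*>0$ with the following property. Assume A1 with $k=1$ and $\Sigma_0=\mathrm{diag}(p^8,b_0,\ldots,b_0)$, where $b_0\in(0,b_*]$ is fixed. Then, for every $\alpha<1/2$,*
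$$P_{\Sigma_0}(\xi_{0,1}\in\mathcal C_1)\ge\Phi\Big(\frac{h\sqrt p}{2\sqrt2\,b_0n}\Big)-o(1),$$
*where $\Phi$ is the standard normal distribution function. Hence, if $p/n^2\not\to0$, the prior is not calibrated for some $b_0$. If $p/n^2\to\infty$, the coverage tends to one.*

The cause is a prior bias of order $1/n$ in each non-spiked eigenvalue. These biases add up to $p/n$, while the sampling fluctuation is of order $\sqrt p$. In the hierarchical prior, the shift $\mu$ removes this bias and $t$ adapts to the shape of the bulk.

**Theorem 3.6.** *Assume A1–A3. An $\ell$-rich hierarchical prior with the correct $k$ and the constants of A2 is calibrated if $s/\ell\to\infty$. In particular, the net version is calibrated under A1–A4, and the Dirichlet version is calibrated if $\lambda_*\gg\sqrt{(p/n)\log n}$.*

**Corollary 3.7.** *Under A1–A4, every calibrated prior, and in particular those of Theorems 3.4 and 3.6, satisfies*
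$$P_{\Sigma_0}(\xi_{0,j}\in\mathcal C_j\mid K)\to1-\alpha\quad\text{in probability},\qquad j\le k.$$
*The same holds, without any prior, for the radius $1-\hat\rho_j+\hat F_j^{-1}(1-\alpha)/l_j$. Here $\hat F_j$ is obtained from (3) by substituting $\hat\sigma$ for $\sigma_0$ and $(l_i-\bar l)/n$ for $\lambda_{0,i}$.*

Taking expectations gives unconditional coverage $1-\alpha+o(1)$.

## 4 Conclusion

Under A1–A3 and for spikes of larger order than $(p/n)\sqrt{\log n}$, the SIW prior gives calibrated eigenvector balls for all covariances exactly when $p=o(n^2)$. A hierarchical prior extends calibration to subexponential dimensions and to all spikes of larger order than $\sqrt{p/n}$.

The results concern the angle, not the full eigenvector posterior in total variation, and they assume Gaussian data. The hierarchical prior needs $k$ and bounds on the bulk. We have not determined the behaviour of the SIW prior for $\lambda_*\lesssim(p/n)\sqrt{\log n}$, and we make no claim about the cost of posterior sampling.

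## Appendix

To prove a statement in probability, we discard an event of arbitrarily small fixed probability. On its complement, the finitely many $O_P$ bounds in use hold with a constant $L$, and the $o_P$ bounds hold with deterministic null sequences. Constants may depend on $L$.

The function $\chi:[0,\infty)\to[0,1]$ is smooth, equals one on $[0,1]$ and vanishes on $[2,\infty)$.

When applying Lemma 3.1 to a column $j\le k$, we take $\mathcal S=\{k+1,\ldots,p\}$ and $w=1$ unless stated otherwise. We write
$$\tilde G=G[\beta],\qquad\tau_j=\sum_{m\in\mathcal S}\beta_m,\qquad S_j=(K-ZZ^T-\tau_jI)y_j .$$
Under C2 and C3, for $m>k$,
$$\beta_m=(1+o(1))\lambda_m,\qquad\tau_j-\tau=\theta_j\sum\beta_m\lambda_m=O(\Delta/s),\qquad\mathrm{tr}\,\tilde G\le2N,\qquad \tau\le\sigma\sqrt p\lesssim p.\tag{4}$$

### Properties of the Gram matrix

**Lemma A.1.** *Under $\mathbf Q$ and given $\Lambda$, for $x>0$,*
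$$\mathbf Q\big(\|H\|>C\sigma\sqrt{n+x}+C\bar b(n+x)\big)\le2e^{-x},\qquad\mathbf Q(N>8n\sigma^2)\le e^{-n}.$$
*Under A1–A4, with $\tau_0=\sum_{m>k}\lambda_{0,m}$,*
$$\max_{i>k}|l_i-\tau_0|=O_P(\Delta),\qquad l_j-\tau_0=n\lambda_{0,j}(1+o_P(1))\quad(j\le k).\tag{5}$$

*Proof.* For a unit vector $v$, the variable $v^THv$ is a sum of independent terms $\lambda_m(\chi_1^2-1)$. Bernstein's inequality and a $1/4$-net of the sphere give the first bound. By convexity, $\mathbb E\exp\{N/(4\sigma^2)\}\le2^{n/2}$, which gives the second. Under the true eigenvalues, $M=n\,\mathrm{diag}(\lambda_{0,j})+o_P(D)$. Weyl's inequality for $K=\tau_0I+ZZ^T+H$ then gives (5). ∎

**Lemma A.2.** *Assume A1–A4 and consider the SIW or hierarchical prior, with unordered labels. Fix a compact interval $J\subset(0,\infty)$ and let $1/n\le\varepsilon\le1$. Let $\mathcal B_\varepsilon$ consist of the $b\in J^{p-k}$ that, after reordering, satisfy*
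$$\sum_{m>k}(b_m-\lambda_{0,m})^2\le\varepsilon^2p,\qquad\Big|\sum_{m>k}(b_m-\lambda_{0,m})\Big|\le\varepsilon\Delta .$$
*Then $\log\{p_0(K)/p_\pi(K)\}\le O_P(n^2\varepsilon)-\log\pi\{(\lambda_m)_{m>k}\in\mathcal B_\varepsilon\}$.*

*Proof.* Let $\Xi$ be an $n\times(p-k)$ standard Gaussian matrix, $B=\mathrm{diag}(b)$ and $d=p-k-n-1$. By polar decomposition, $G_b=\Xi B\Xi^T$ has density
$$g_b(G)\propto|G|^{d/2}\int\mathrm{etr}(-GOB^{-1}O^T/2)\,dO,$$
where $O$ is uniform among matrices with orthonormal rows. Thus $\log g_b-\frac d2\log|G|$ is convex, and
$$2G^{1/2}(\nabla\log g_b)G^{1/2}=dI-\mathbb E[\Xi\Xi^T\mid G_b=G].$$

Let $G_0$ and $g_0$ correspond to the true bulk, using the same $\Xi$. With probability tending to one, $G_b$ and $G_0$ both exceed $cpI$. Since $\mathbb E\|dI-\Xi\Xi^T\|_F^2\lesssim n^2p$, the gradients $\nabla\log g_b(G_b)$ and $\nabla\log g_0(G_0)$ have Frobenius norm $O_P(n/\sqrt p)$. For $b\in\mathcal B_\varepsilon$, we also have $\mathbb E\|G_b-G_0\|_F^2\lesssim n^2p\varepsilon^2$.

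On $\{G\succeq cpI\}$, the Hessian of $\frac d2\log|G|$ is at least $-C/p$. Convexity therefore gives
$$\log g_b(G_0)\ge\log g_b(G_b)-O_P(n^2\varepsilon),\qquad\log g_0(G_b)\ge\log g_0(G_0)-O_P(n^2\varepsilon).$$
By Markov's inequality, $\log g_b(G_b)\ge\log g_0(G_b)-O_P(1)$. Combining the three bounds, $\log(g_b/g_0)(G_0)\ge-O_P(n^2\varepsilon)$, with tightness uniform in $b$. By Fubini's theorem, with arbitrarily high probability this holds on half of the prior mass of $\mathcal B_\varepsilon$.

Restricting each spike to $[\lambda_{0,j},2\lambda_{0,j}]$ shows that the predictive density of $Z$ is at least $c\,2^{-nk/2}\lambda_{0,1}^{-k(a-1)}=e^{-O(n)}$ times its true density. This proves the bound for the likelihood ratio of $(Z,G)$. The ratio $p_\pi/p_0$ is its conditional expectation given $K$, so it satisfies the same bound. ∎

**Lemma A.3.** *Suppose $\lambda_i$ and $\lambda_j$ have inverse-gamma priors as in Section 2.2, with unordered labels. For fixed $\varepsilon>0$, large $n$ and every $X$,*
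$$\pi\big(|y_i^Ty_j|>\varepsilon\sqrt{c_ic_j}\mid X\big)\le C\sqrt r\,(1+\varepsilon^2)^{1-r}.$$

*Proof.* Integrate out $\lambda_i$ and $\lambda_j$, and condition on everything except the angle $\phi$ of rotation between the two columns. The determinant $c_ic_j-(y_i^Ty_j)^2$ does not depend on $\phi$. Let $x$ be $|y_i^Ty_j|$ divided by its square root.

By symmetry we may write $x=\gamma\sin2\phi$ with $0\le\phi\le\pi/4$. The density of $\phi$ is proportional to $(1+x^2)^{-r}$. The event in question implies $x>\varepsilon$, so we may assume $\gamma>\varepsilon$. The integral over $\{x>\varepsilon\}$ is at most $C(1+\varepsilon^2)^{1-r}/\gamma$, and the whole integral is at least $c/(\gamma\sqrt r)$. ∎

**Lemma A.4.** *For every prior and $n\ge2$,*
$$\mathbf Q\Big(\|G-n^{-1}(\mathrm{tr}\,G)I\|_F^2\le\tfrac18\sum_{m>k}|y_m|^4\Big)\le e^{-n^2/128}.$$

*Proof.* Condition on $\Lambda$ and on the squared lengths of the bulk columns, sorted as $d_1\ge d_2\ge\cdots$. Their directions $\omega_m$ are independent and uniform. Put
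$$v=\sum_md_m^2,\qquad B_m=\sum_{i\le m}d_i(\omega_i\omega_i^T-I/n).$$
Then
$$\|B_m\|_F^2=\|B_{m-1}\|_F^2+(1-1/n)d_m^2+2d_m\omega_m^TB_{m-1}\omega_m .$$

The ordering gives $d_mB_{m-1}\succeq-(v/n)I$. For $0<t\le t_0=n^2/(16v)$, the traceless matrix $4td_mB_{m-1}/n$ therefore has eigenvalues at least $-1/4$. By Jensen's inequality we may replace $\omega_m$ by a $N(0,I/n)$ vector, so
$$\mathbb E\big[e^{-2td_m\omega_m^TB_{m-1}\omega_m}\mid B_{m-1}\big]\le|I+4td_mB_{m-1}/n|^{-1/2}\le e^{8t^2d_m^2\|B_{m-1}\|_F^2/n^2}.$$

Iterate backwards from $t=t_0$. The coefficient $t$ decreases by at most $8t_0^2v/n^2=t_0/2$ in total. Hence $\mathbb E\exp(-t_0\|B_{p-k}\|_F^2)\le e^{-t_0v/4}$, and Markov's inequality finishes the proof. ∎

### Posterior bounds for the bulk

**Lemma A.5.** *Under A1–A4, C2 and C3, $\|H\|=O_P(\Delta)$ and $\bar l-\tau=O_P(\Delta)$.*

*Proof.* Apply Lemma 3.1 with $F=S_j$ and $f=\zeta^2$, where
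$$\zeta=\chi(\|Z\|_F^2/(LD))\,\chi(N/(Lnp)).$$
Then $W=|S_j|^2+\mathrm{tr}(\tilde G\partial_jS_j)$. Since $\|K-\tau_jI\|\lesssim D$, on the support of $\zeta$ we have
$$\|\partial_jS_j\|\lesssim D,\qquad |S_j|\lesssim D^{3/2},\qquad\mathrm{tr}\,\tilde G\lesssim np.$$
Also $|\mathcal LN|\lesssim\bar bN|y_j||F|$, so $|\mathcal L\zeta|\lesssim Dnp+\bar b\sqrt D|S_j|$. The Cauchy–Schwarz inequality and $\bar b^2\lesssim p$ give $\mathbb E\zeta^2|S_j|^2\lesssim Dnp$.

Let $P$ be the projection onto the column space of $Z$. By (4) and C2, $\|HP\|=O_P(\Delta)$. Therefore
$$K-\tau I=ZZ^T+(I-P)H(I-P)+O_P(\Delta).$$
Because $\|H\|=o_P(D)$, Weyl's inequality and (5) show that all $n-k$ eigenvalues of the compression of $H$ to the range of $I-P$ equal $\bar l-\tau+O_P(\Delta)$. Since $\mathrm{tr}H=o_P(n\Delta)$, both conclusions follow. ∎

**Lemma A.6.** *Assume A1–A4 and C1–C4, and fix $j\le k$. For $\nu\ge0$, define*
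$$\Psi_\nu=\mathrm{tr}\{H^\nu(G+\theta_j\tilde G-\tau_jI)\}-\sum_{i=0}^{\nu-1}\mathrm{tr}(H^i)\,\mathrm{tr}(H^{\nu-1-i}\tilde G)-\nu\,\mathrm{tr}(H^{\nu-1}\tilde G),$$
*where only the first term is present for $\nu=0$. For each $\varepsilon>0$ there is $C$ such that, for large $n$ and with $\mathbf P$-probability at least $1-\varepsilon$,*
$$\Big|\mathrm{tr}\,\tilde G-n\sum\beta_m\lambda_m\Big|\le Cp\sqrt\kappa,\qquad|\Psi_1|\le C\Delta^2\sqrt\kappa,\qquad|\Psi_\nu|\le s(C\Delta)^{\nu+1}\sqrt\kappa\quad\text{for all }\nu\ge2.$$

*Proof.* Fix $\Lambda$ satisfying the bounds in C2–C4, and work under $\mathbf Q$. The bulk columns are those of $\Xi\,\mathrm{diag}(\lambda_m)^{1/2}$, with $\Xi$ standard Gaussian. Let
$$\mathcal G=\{\|H\|\le L\Delta,\ N\le Lnp\}.$$
For large $L$, Lemma A.1 gives $\mathbf Q(\mathcal G^c\mid\Lambda)\le3e^{-n}$.

*Lipschitz bounds.* On $\mathcal G$ we have $\|\tilde G\|\lesssim\bar bp\lesssim sp$. For any two points $\Xi,\Xi'\in\mathcal G$,
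$$\|H-H'\|_1\lesssim\Delta\|\Xi-\Xi'\|_F,\qquad\|\tilde G-\tilde G'\|_1\lesssim\bar b\Delta\|\Xi-\Xi'\|_F\lesssim p\|\Xi-\Xi'\|_F .$$
Telescoping the matrix powers gives the following bounds on $\mathcal G$, for $i\ge1$.

| Function | Absolute value | Lipschitz constant |
|---|---|---|
| $\mathrm{tr}H^i$ | $n(C\Delta)^i$ | $(C\Delta)^i$ |
| $\mathrm{tr}\,\tilde G$ | $C\Delta^2$ | $Cp$ |
| $\mathrm{tr}(H^i\tilde G)$ | $(C\Delta)^{i+2}$ | $sp(C\Delta)^i$ |

Now use $G-\tau_jI=H-(\tau_j-\tau)I$, (4) and $\theta_jsp\lesssim\Delta$. It follows that $\Psi_\nu$ is $L_\nu$-Lipschitz on $\mathcal G$, with $L_1=C\Delta^2$ and $L_\nu=s(C\Delta)^{\nu+1}$ for $\nu\ge2$.

*Centring.* For $\nu\ge1$, choose a smooth $\varphi$ that equals $x^\nu$ on $[-L\Delta,L\Delta]$ and satisfies $|\varphi|+\Delta|\varphi'|\le(C\Delta)^\nu$. By Gaussian integration by parts,
$$\Psi^\varphi=\sum_{m>k}\beta_m\big\{\theta_my_m^T\varphi(H)y_m-\mathrm{div}_{y_m}(\varphi(H)y_m)\big\}$$
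has mean zero. Since $\beta_m\theta_m=1+\theta_j\beta_m$, it equals $\Psi_\nu$ on $\mathcal G$. The divided-difference formula for the derivative of $\varphi(H)$ bounds its $L^2$ norm by $np(C\Delta)^\nu$. By A1, $|\mathbb E\Psi_\nu1_{\mathcal G}|\le L_\nu$.

Extend $\Psi_\nu$ from $\mathcal G$ to an $L_\nu$-Lipschitz function of $\Xi$. The extension has variance at most $L_\nu^2$, and hence mean $O(L_\nu)$. Gaussian concentration gives, for any constant $C'$,
$$\mathbf Q\Big(\mathcal G,\ |\Psi_\nu|>L_\nu\big\{C+\sqrt{2(C'\kappa+\nu)}\big\}\ \Big|\ \Lambda\Big)\le2e^{-C'\kappa-\nu}.$$
The same argument applies to the mean-zero variable $\mathrm{tr}\,\tilde G-n\sum\beta_m\lambda_m$.

Sum over $\nu$, take $C'$ large, and transfer the bound to $\mathbf P$ using (1) and C1. By C3 and Lemma A.5, $\mathbf P(\mathcal G)$ is arbitrarily close to one. ∎

### Proofs of the main results

#### Proof of Lemma 3.1

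Given $X$ and $\Lambda$, the density of $U$ is proportional to $\exp(-\frac12\sum_m\theta_m|y_m|^2)$. Let $\mathcal R_{jm}$ generate the rotation of columns $j$ and $m$, so that $\mathcal R_{jm}y_j=y_m$ and $\mathcal R_{jm}y_m=-y_j$. Invariance of Haar measure gives
$$\mathbb E[\mathcal R_{jm}f]=-(\theta_m-\theta_j)\,\mathbb E[f\,y_j^Ty_m].\tag{6}$$
Apply (6) to $f\,y_m^TF$, noting that $\mathcal R_{jm}(y_m^TF)=-y_j^TF+y_m^T(\partial_jF)y_m$. Multiply by $w_m\beta_m$ and sum over $\mathcal S$. These rotations preserve the fixed columns, which gives the conditional version. ∎

#### Proof of Lemma 3.2

Expectations in Steps 1–4 are conditional on $(X,\Lambda)$.

**Step 1. Rotations among the spikes.** For $i<j\le k$, put $\tilde M_{ij}=M_{ij}/\sqrt{n\lambda_{0,i}\lambda_{0,j}}$. Choose $\delta\to0$ so slowly that $\delta\sqrt n\to\infty$ and
$$\zeta_0=\chi\big(\|M-n\,\mathrm{diag}(\lambda_{0,i})\|_F^2/(\delta D)^2\big)$$
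equals one with probability tending to one.

On the support of $\zeta_0$, we have $\mathcal R_{ij}M_{ij}=n(\lambda_{0,j}-\lambda_{0,i})+O(\delta D)$. The other off-diagonal entries have derivative $O(\delta D)$, and $\mathcal R_{ij}\zeta_0=O(1/\delta)$.

Let $\psi(u)=\mathbb E\zeta_0e^{\mathrm i\langle u,\tilde M\rangle}$. By (6), $\partial\psi/\partial u_{ij}=-u_{ij}\psi+o(1)$, locally uniformly in $u$. Hence the $\tilde M_{ij}$ are asymptotically independent standard normal. In particular, $M_{ij}=O_P(D/\sqrt n)$ for $i\ne j$.

**Step 2. A cutoff.** Put
$$Q=(q_1,\ldots,q_k),\qquad A=Q^TZ,\qquad z_i=(I-QQ^T)y_i,\qquad\eta=s^{-1}+n^{-1/2}.$$
Then $A_{jj}^2=l_j(\xi_{(j)}^T\hat\xi_j)^2$. Consider the conditions
$$\|ZZ^T-Q\,\mathrm{diag}(l_i-\tau)Q^T\|_F\le L\Delta,\qquad|M_{ij}|\le L\eta D\ \ (i\ne j),\qquad|M_{ii}-n\lambda_{0,i}|\le\delta_0D/8 .$$
The first matrix has rank at most $2k$. By Lemma A.5, (5), C2 and Step 1, the conditions therefore hold with arbitrarily high probability.

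Let $\zeta(Z)$ be a smooth cutoff that equals one when they hold and vanishes when one of them fails by a factor of two. We can take $|\nabla\zeta|\lesssim s/\sqrt D$.

On the support of $\zeta$, $AA^T=\mathrm{diag}(l_i-\tau)+O(\Delta)$ and $(z_1,\ldots,z_k)A^T=O(\Delta)$. Comparing entries in $(AA^T)A=A(A^TA)$ and using A3, we obtain
$$|z_i|\lesssim\Delta/\sqrt D,\qquad|A_{ij}|\lesssim\eta\sqrt D\ \ (i\ne j),\qquad A_{ii}^2\asymp D .$$
Moreover $\|G\|\lesssim p$ there, so $\|\tilde G\|\lesssim\bar bp$ and $\|G[\beta^2]\|\lesssim\bar b^2p$. By C4, $\eta\bar b\to0$ and $\bar b^2=o(\sqrt p)$.

**Step 3. The Gaussian term.** Fix $j$. Sums over $i\ne j$ now run over $i\le k$. Define
$$T=\frac{q_j^TS_j}{A_{jj}}=l_j-\tau_j-M_{jj}-\sum_{i\ne j}\frac{A_{ji}M_{ij}}{A_{jj}},\qquad B=\frac{y_j^T\tilde Gq_j}{A_{jj}}.\tag{7}$$
Take
$$F=q_j/A_{jj},\qquad f=\zeta\exp\big(\mathrm itT/\sqrt p+\mathrm i\langle u,\tilde M\rangle\big).$$

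On the support of $\zeta$, we have $|\mathcal Ly_j|\lesssim\bar bp/\sqrt D$ and $\nabla_{y_j}T=-2y_j+O(\eta\sqrt D)$. Consequently,
$$W=T+O(\bar bp/D),\qquad\mathcal LT=-2B+O(\eta\bar bp),\qquad|\mathcal L\tilde M|+|\mathcal L\zeta|\lesssim\eta\bar b\sqrt p .$$
Lemma 3.1 gives
$$\mathbb E[fT]=2\mathrm it\,\mathbb E[fB]/\sqrt p+o(\sqrt p).$$

Apply the lemma again with the same $F$ and $f$, but with $w=\beta$. Now $W=B-\sum\beta_m^2+O(\bar b^2p/D)$ and $|\mathcal Lf|\lesssim\bar b^2\sqrt p=o(p)$. Hence
$$\mathbb E[fB]=\sigma^2\,\mathbb Ef+o(p).$$

Together these give $\partial_t\mathbb Ef=-2t(\sigma^2/p)\mathbb Ef+o(1)$, locally uniformly. Thus $T/\sqrt p$ is asymptotically $N(0,2\sigma^2/p)$ and independent of $\tilde M$. By (7) and Step 1,
$$l_j-\tau_j-M_{jj}=O_P(D/\sqrt n).\tag{8}$$

**Step 4. The other coordinates of $y_j$.** Let $R_j=\sum_{i>k}q_iq_i^T/(l_j-l_i)$, so that $\|R_j\|\lesssim1/D$. Take $F=R_jy_j$. Then
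$$W=\mathrm{tr}(\tilde GR_j)-|z_j|^2+(l_j-\tau_j-M_{jj})z_j^TR_jz_j-\sum_{i\ne j}M_{ij}z_j^TR_jz_i .$$

On the support of $\zeta$, $|\mathcal Ly_j|\lesssim\bar bp/(s\sqrt D)$. The last three terms of $W$ have gradient $O(\Delta/\sqrt D)$, and
$$\mathcal L\,\mathrm{tr}(\tilde GR_j)=-2F^TG[\beta^2]F=o(p).$$
Thus $\mathcal LW=o(p)$ and $\mathcal L\zeta=o(\sqrt p)$. With $f=\zeta\tanh(W/\sqrt p)$, Lemma 3.1 shows that $W=o_P(\sqrt p)$. By (8) and Step 1, the last two terms of $W$ are $O_P(\sqrt p/s)$. Therefore
$$|z_j|^2=\mathrm{tr}(\tilde GR_j)+o_P(\sqrt p).\tag{9}$$

Next take $F=q_i$ with $i\le k$ and $i\ne j$. Then
$$W=(l_i-\tau_j-M_{jj})A_{ij}-\sum_{i'\ne j}A_{ii'}M_{i'j},\qquad|\mathcal LW|\lesssim D\bar bp,\qquad|\mathcal L\zeta|^2\lesssim D\bar bp .$$
Using $f=\zeta^2W$ gives $W=O_P(\sqrt{D\bar bp})=o_P(D\sqrt{\lambda_*})$. Hence
$$A_{ij}=\frac{A_{ii}M_{ij}}{n(\lambda_{0,i}-\lambda_{0,j})}+o_P(\sqrt{\lambda_*}).\tag{10}$$

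Put $\omega=\sqrt p+\lambda_*1\{k\ge2\}$. Substitute (7), (9) and (10) into the identity $A_{jj}^2=M_{jj}-|z_j|^2-\sum_{i\ne j}A_{ij}^2$. This gives
$$A_{jj}^2=l_j-\tau_j-\mathrm{tr}(\tilde GR_j)-T-\sum_{i\ne j}\frac{\lambda_{0,i}\lambda_{0,j}^2}{(\lambda_{0,i}-\lambda_{0,j})^2}\tilde M_{ij}^2+o_P(\omega).\tag{11}$$

**Step 5. The centre.** Put $R=(l_jI-G)^{-1}$, $e_\nu=\mathrm{tr}R^\nu$ and $\tilde e_\nu=\mathrm{tr}(\tilde GR^\nu)$. For $\nu\le3$, we have $e_\nu\asymp n/D^\nu$ and $\tilde e_\nu\lesssim np/D^\nu$.

Note that $\Psi_0=\mathrm{tr}H+\theta_j(\mathrm{tr}\,\tilde G-n\sum\beta_m\lambda_m)$. Lemma A.6, C3 and $\kappa=o(ns^2)$ give
$$\sum_{\nu\ge0}\frac{(\nu+1)|\Psi_\nu|}{(l_j-\tau)^\nu}\le|\mathrm{tr}H|+O_P(\Delta\sqrt\kappa/s)=o_P(n\sqrt p).$$
Now sum $\Psi_\nu$ against $(l_j-\tau)^{-\nu-1}$ and against $(\nu+1)(l_j-\tau)^{-\nu-2}$. We obtain
$$(l_j-\tau_j)e_1-n+(\theta_j-e_1)\tilde e_1-\tilde e_2=o_P(n\sqrt p/D),$$
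$$(l_j-\tau_j-\tilde e_1)e_2-e_1+(\theta_j-e_1)\tilde e_2-2\tilde e_3=o_P(n\sqrt p/D^2).$$

By (8) and C2, $\theta_j(l_j-\tau_j)=n+O_P(\sqrt n)$. Since $l_j-\tau_j-\tilde e_1\asymp D$, the first equation gives $\theta_j-e_1=O_P(\sqrt n/D)$. Dividing the second by $e_2$ then gives
$$l_j-\tau_j-\tilde e_1=e_1/e_2+o_P(\sqrt p).$$

It remains to pass from $G$ to $K$. The matrices $R$ and $R_j$ agree on $(l_jI-K)x$ whenever $x$ is orthogonal to the columns of $Q$ and $Z$. So $R-R_j$ has rank at most $2k$, and
$$\tilde e_1-\mathrm{tr}(\tilde GR_j)=O_P(\bar bp/D)=o_P(\sqrt p).$$

The spectrum of $G$ and the set $\{l_i:i>k\}$ both lie in $[\tau-C\Delta,\tau+C\Delta]$. By interlacing, the sums of a function $\varphi$ over these two sets differ by
$$O(\sup|\varphi|+\Delta\sup|\varphi'|),\tag{12}$$
with suprema over that interval. Apply this to $(l_j-x)^{-2}$ and $(x-\tau)(l_j-x)^{-2}$. It gives $e_1/e_2=l_j\hat\rho_j+O_P(\Delta/n)$. Hence
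$$l_j-\tau_j-\mathrm{tr}(\tilde GR_j)=l_j\hat\rho_j+o_P(\sqrt p).\tag{13}$$

**Step 6. The variance and the conclusion.** Since $\kappa=o(n^2)$, the first two bounds of Lemma A.6 give
$$\mathrm{tr}\,\tilde G=n\sigma^2+o_P(np),\qquad\mathrm{tr}H^2=(n+1)\,\mathrm{tr}\,\tilde G+o_P(n^2p).$$
By (12) and C3, $\bar l-\tau=o_P(\sqrt p)$ and $\mathrm{tr}H^2=n^2\hat\sigma^2+o_P(n^2p)$. Thus $\sigma^2=\hat\sigma^2+o_P(p)$.

For the oracle prior, $\mathbf P=\mathbf Q$. Conditions C1–C4 then hold with $\kappa=n$, by Lemma A.1 and Chebyshev's inequality. Applying the last conclusion to this prior gives $\hat\sigma^2=\sigma_0^2+o_P(p)$.

Finally, combine Steps 1 and 3 with (11) and (13). Given $X$, the law of $E_j(\xi_{(j)})/\omega$ merges weakly, in probability, with that of (3) divided by $\omega$. The latter laws are tight, and all their subsequential limits are continuous. The distribution functions therefore merge uniformly. ∎

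#### Proof of Theorem 3.3

As noted in Step 6, the oracle prior satisfies C1–C4. By Section 2.3, its posterior is the conditional sampling law given $K$. Apply Lemma 3.2. ∎

#### Proof of Theorem 3.4

Steps 1–3 use only A1–A3 and $p=o(D)$.

**Step 1. Upper bounds for the eigenvalues.** By (2), Lemma A.3 and a union bound,
$$n\lambda_m/c_m=1+o_P(1),\qquad y_m^Ty_{m'}=o_P(\sqrt{c_mc_{m'}}),$$
uniformly in $m\ne m'$. Apply interlacing to the Gram matrix of the first $j$ columns, for $j\le k+1$. This gives $n\lambda_j\le(1+o_P(1))(l_j+h)$. By (5),
$$\lambda_j\le(1+o_P(1))\lambda_{0,j}\ \ (j\le k),\qquad\bar b=O_P(p/n),\qquad\sum_m\lambda_m=O_P(p+\lambda_*),\qquad\lambda_p^{-1}=O_P(n).$$

**Step 2. The posterior finds every spike.** We prove $\lambda_j/\lambda_{0,j}\to1$ by induction on $j\le k$. Condition on $X$, the first $j-1$ eigenvectors and all eigenvalues other than $\lambda_j$.

With $\theta_0=0$, the density of $\theta=\theta_j$ on $(\theta_{j-1},\theta_{j+1})$ is proportional to $\theta^{r-1}e^{-h\theta/2}\mathcal I(\theta)$. Here $\mathcal I$ is the Haar integral of $\exp(-\frac12\sum_{m\ge j}\theta_m|y_m|^2)$ over the remaining eigenvectors. It is decreasing in $\theta$.

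Let $l\ge l_j$ be the top eigenvalue of $K-\sum_{i<j}y_iy_i^T$, let $q$ be its unit eigenvector, and put $x=q^Ty_j$. Choose $\eta\to0$ so slowly that $\eta\ge1/n$ and
$$\tau_*=\eta^{-1}\sum_{m>j}\lambda_m=o(D).$$
For $\theta\le(1-\eta)\theta_{j+1}$, we have $\sum_{m>j}\beta_m\le\tau_*$. Lemma 3.1 with $\mathcal S=\{m>j\}$, $F=xq$ and $f=1$ gives
$$\mathbb E\Big[x^2\Big(l-|y_j|^2-\sum_{m>j}\beta_m\Big)+q^TG[\beta]q\Big]=0.$$
Since $|y_j|^2\le l$ and $q^TG[\beta]q\ge\lambda_p(l-x^2)\ge0$, it follows that
$$\mathbb E[x^2|y_j|^2]\ge(l-\tau_*)\,\mathbb Ex^2,\qquad\mathbb Ex^2/l\ge\lambda_p/(\lambda_p+\tau_*)=e^{-o(n)}.$$

Let $\mathcal J\le\mathcal I$ be the same Haar integral with the extra factor $x^2/l$. The last two inequalities say that $-(\log\mathcal J)'\ge(l-\tau_*)/2$ and $\mathcal J\ge e^{-o(n)}\mathcal I$. For $\theta\le\theta_{j+1}$ and $\theta'\le(1-\eta)\theta$, therefore,
$$\mathcal I(\theta')\ge e^{-o(n)}\,\mathcal I(\theta)\exp\big[\tfrac12(l_j-\tau_*)\{(1-\eta)\theta-\theta'\}\big].$$

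Let $\theta'\lambda_{0,j}\in[1,1+\eta]$, which is allowed by A3 and the induction hypothesis. Fix $\varepsilon>0$. For $v=\theta\lambda_{0,j}\ge1+\varepsilon$, the ratio of the conditional densities at $\theta$ and $\theta'$ is at most
$$e^{o(n)}\,v^{r-1}\exp\big[-\tfrac n2\{(1-o(1))v-1\}\big].$$
Its integral over $v\ge1+\varepsilon$ is $O(e^{-cn})=o(\eta)$. This completes the induction.

With probability tending to one, the $k$ largest $\lambda_m$ and the $k$ largest $c_m$ now belong to the same columns. The latter columns are determined by $X$ and $U$, so (2) and Step 1 give C2.

**Step 3. The bound $\|G\|=O_P(p)$.** Lemma 3.1 with $F=y_j$ and $f=1$ gives $\mathbb E\,y_j^TGy_j\le\tau_jl_1$. So the compression of $G$ to the column space of $Z$ has norm $O_P(\tau)=o_P(D)$.

Let $g$ be the top eigenvalue of the compression of $G$ to the orthogonal complement. On the span of its eigenvector and the columns of $Z$, we have $K\succeq\min(cD,g/2)I$. Since $l_{k+1}\lesssim p=o(D)$, this forces $g\lesssim p$. Hence $\|G\|\lesssim p+\tau$.

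Because $G\preceq K$, we also have $\tau\lesssim(\mathrm{tr}\,G+hp)/n\lesssim p+\|G\|/n$. Thus $\|G\|$, $\tau$ and $\|H\|$ are all $O_P(p)$.

**Step 4. Conditions C1 and C3.** Take $\varepsilon=p/n^2$ in Lemma A.2. The prior density is at least $c^p$ on the box $\max_{m>k}|b_m-\lambda_{0,m}|\le\varepsilon$. By Chebyshev's inequality, at least half of this box lies in $\mathcal B_\varepsilon$. So C1 holds with
$$\kappa=p\log(n^2/p).$$
Indeed, $\kappa=o(n^2)$, and $\kappa\le p\log n=o(ns^2)$ by the assumption on $\lambda_*$.

By interlacing, all but $2k$ eigenvalues of $G$ are $\bar l+O_P(\Delta)$. With Step 3,
$$\|G-\bar lI\|_F^2=O_P(n^2p+p^2)=O_P(n^2p).$$
Lemma A.4, transferred by (1) and C1, gives $\sum_{m>k}|y_m|^4=O_P(n^2p)$. Hence $\sigma^2=O_P(p)$ and $N=O_P(np)$.

Given $X$ and $U$, apply (2) to all columns except those with the $k$ largest $c_m$. Chebyshev's inequality gives
$$\tau=\frac{\mathrm{tr}\,G+h(p-k)}{n+2a-4}+O_P(\sqrt{p/n}).$$
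Therefore $\mathrm{tr}H=O_P(p+\Delta)=o_P(n\sqrt p)$. This proves C3, and Lemma A.5 gives $\|H\|=O_P(\Delta)$.

**Step 5. Condition C4.** Condition also on $Z$, which fixes $H$. Apply Lemma 3.1 with $j=k+1$, $\mathcal S=\{m:\lambda_m\le\bar b/2\}$, $w=1$ and $F=y_j$. We have $G[1]\preceq G-y_jy_j^T$ and $\sum_{\mathcal S}\beta_m\ge\tau-2\sigma^2/\bar b$. With $N'=\sum_{\mathcal S}\lambda_m|y_m|^2$, it follows that
$$W\le|y_j|^2\big(\|H\|+2\sigma^2/\bar b-|y_j|^2\big)+2N'.$$

Take $f=\chi(N'/(Lnp))^2$, so that $|\mathcal Lf|\lesssim\sqrt f\,\bar b|y_j|^2$. Then
$$\mathbb E[f|y_j|^4]\lesssim(\Delta+p/\bar b+\bar b)^2.$$
Since $h+|y_j|^2=n\bar b(1+o_P(1))$, we get $n\bar b=O_P(\Delta+p/\bar b)$. That is, $\bar b=O_P(\sqrt{p/n})$.

The assumptions give $\sqrt{p/n}=o(s\wedge\sqrt n)$. So C4 holds, and Lemma 3.2 applies. ∎

#### Proof of Theorem 3.5

Use unordered labels and put $x_m=q_1^Ty_m$. Steps 1–3 of the previous proof apply. By Step 3 and symmetry, we may condition on
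$$\mathcal E=\Big\{x_1>0,\ \sum_{m\ge2}x_m^2\le p^2\Big\}.$$
Then, with posterior probability tending to one,
$$l_1\{1-(\xi_{(1)}^T\hat\xi_1)^2\}=\sum_{m\ge2}x_m^2 .$$

In the sample eigenbasis, write $U=\mathrm{diag}(1,\Gamma)O_x$. Here $O_x$ is the rotation in the plane of $x$ and the first coordinate vector whose first row is $x^T/\sqrt{l_1}$. Under Haar measure, $x$ is uniform on its sphere, and $\Gamma$ is an independent Haar matrix indexed by $2,\ldots,p$.

Put $c_m^\circ=h+\sum_{i=2}^nl_i\Gamma_{im}^2$. On $\mathcal E$, $\|O_x-I\|\lesssim p/\sqrt{l_1}$, and so
$$c_1=l_1\{1+O(p^2/l_1)\},\qquad c_m=(c_m^\circ+x_m^2)\{1+O(p^2/\sqrt{l_1})\}\quad(m\ge2).$$
Since $l_1\asymp np^8$, we have $rp^3/\sqrt{l_1}\to0$. Given $\Gamma$, the posterior density of $(x_m)_{m\ge2}$ on $\mathcal E$ is therefore proportional to $(1+o(1))\prod_m(c^\circ_m+x_m^2)^{-r}$.

Under this product law, the $x_m^2$ are independent and distributed as $c_m^\circ\chi_1^2/\chi^2_{2r-1}$. Their sum has mean
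$$\frac{(p-1)h+(n-1)\bar l}{n+2a-5}=\bar l+\frac pn\{h-(2a-4)b_0+o_P(1)\}.$$
This mean is $O_P(p)$, so the restriction to $\mathcal E$ is negligible, uniformly in $\Gamma$.

Let $v$ be the standard deviation of the sum, and put $d=(h+l_2)/n$. The Berry–Esseen error is at most $Cd/v$. Hence the sum falls $C'd$ below its mean with probability at most $1/2$, for a suitable constant $C'$. This follows from Berry–Esseen if $C'd\le v$, and from Cantelli's inequality otherwise.

With probability tending to one, $d\le2b_0p/n$. For $b_0\le b_*(a,h)$ and $\alpha<1/2$, we conclude that, with probability tending to one,
$$l_1\varrho_1\ge\bar l+\frac{hp}{2n}.$$

Finally, $l_1(1-\hat\rho_1)=\bar l+O_P(\Delta^2/D)$ and $\sigma_0^2=(p-1)b_0^2$. Theorem 3.3 gives the coverage bound. If $p/n^2$ stays bounded below along a subsequence, a small enough $b_0$ makes this bound exceed $1-\alpha$. Corollary 3.7 then rules out calibration. ∎

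#### Proof of Theorem 3.6

We use the labels of the prior, for which $\lambda_m\le2C_0$ when $m>k$. The verification of C2 shows that the first $k$ eigenvalues are the largest, with probability tending to one.

*C1.* Put $\mu_0=1/(2C_0)$ and $t_m^\circ=1/\lambda_{0,m}-\mu_0\in\mathcal T$. Let $t$ lie in the ball around $t^\circ$ from the definition of richness. The function
$$\mu\mapsto\sum_m(t_m+\mu)^{-1}-\tau_0$$
is $O(p\ell/n)$ at $\mu_0$ and has derivative of order $-p$ nearby. It therefore has absolute value at most one on an interval of length $c/p$ within $O(\ell/n)$ of $\mu_0$.

For $\varepsilon=C\ell/n$, this shows that $\mathcal B_\varepsilon$ has prior mass at least $ce^{-Cn\ell}/p$. Lemma A.2 and A1 give C1 with $\kappa=n\ell$.

*C2.* By Lemma A.1 and (1), $\|H\|=O_P(\sqrt{p\kappa}+\kappa)=o_P(D)$. Weyl's inequality and (5) show that the eigenvalues of $M$ are $n\lambda_{0,j}+o_P(D)$. Lemma A.3 makes its off-diagonal entries $o_P(D)$. After sorting the first $k$ labels, (2) gives C2.

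*C3 and C4.* Since the bulk is bounded, only the bounds on $\mathrm{tr}H$ and $N$ remain. Given everything else, $\mu$ has density proportional to $e^{-\mathcal V}$, where
$$\mathcal V'=\tfrac12\mathrm{tr}H+1-4\mu^{-5},\qquad\mathcal V''=\tfrac12n\sigma^2+20\mu^{-6}.$$
The prior factor $e^{-\mu^{-4}}$, together with (1) and C1, gives $\mathbb E[\mu^{-6}\mid X]=O_P(\kappa^{3/2})$.

Integration by parts gives $\mathbb E[(\mathcal V')^2\mid X]=\mathbb E[\mathcal V''\mid X]$. Hence
$$\mathrm{tr}H=O_P(\Delta+\kappa^{5/4})=o_P(n\sqrt p).$$
It follows that $N\le2C_0\,\mathrm{tr}\,G=O_P(np)$, and Lemma 3.2 applies.

*The two examples.* Bounded monotone functions on the line have $L^2$ metric entropy at most $C/\varepsilon$ at radius $\varepsilon$, under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). So the net has at most $e^{Cn}$ points, and the net version is $1$-rich.

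For the Dirichlet version with $g$ grid points, the vector of counts is uniform over at most $p^{g-1}$ possibilities. Round $t^\circ$ to the grid, with error $O(1/g)$ in each coordinate. Increase every count except the largest by an integer in $[0,p/n^4]$, and compensate in the largest.

This gives at least $(p/n^4)^{g-1}$ count vectors, each of which changes at most $p/n^3$ coordinates. Their total prior mass is at least $n^{-4g}=e^{-O(n\sqrt{\log n})}$. So this version is $\sqrt{\log n}$-rich. ∎

#### Proof of Corollary 3.7

The function $E_j(u)$ is increasing in $1-(u^T\hat\xi_j)^2$. Hence $\mathcal C_j=\{u:E_j(u)\le e\}$, where $e$ is the posterior $(1-\alpha)$-quantile of $E_j(\xi_{(j)})$. By Section 2.3, $e$ is a function of $K$.

Calibration and the continuity of $F_j$ give $F_j(e)\to1-\alpha$ in probability. Theorem 3.3 then gives the conditional coverage.

By Theorem 3.3 and (5), every estimated coefficient in (3) is consistent in ratio. Thus $\sup_x|\hat F_j(x)-F_j(x)|\to0$ in probability, and the same argument applies with $e=\hat F_j^{-1}(1-\alpha)$. ∎
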